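\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Svar}{\calS_2^{\mathrm{var}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simple Proof of Exact Recovery for\\ Sparse Additive Models with Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a function of $d$ variables of the form
$$f(x)=\sum_{p\in\calS_1}\phi_p(x_p)+\sum_{(l,l')\in\calS_2}\phi_{(l,l')}(x_l,x_{l'}),$$
with $k$ active variables, each in at most $\rho_m$ pairs. Tyagi, Kyrillidis, G\"artner and Krause showed that a
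randomized algorithm finds $\calS_1$ and $\calS_2$ from $O(k\rho_m(\log d)^3)$ values of $f$. We give a short,
self-contained proof of their theorem, with the same algorithm, step sizes and thresholds. The main observation is that
a central difference of $f$ along a sign vector is \emph{exactly linear} in that vector. Two of the three sparse
recovery steps of the algorithm are therefore noiseless, and no error passes from one step to the next. The stability
needed in the remaining step is proved directly, mainly by counting the vertices of a polytope. The argument also shows
that the algorithm tolerates more query noise than its original analysis allows.
\end{abstract}

\section{Introduction}\label{sec:intro}
Learning a smooth function of $d$ variables from its values takes exponentially many samples in general. The cost drops
sharply for sparse additive models (SPAMs), which are sums of a few univariate functions, and it stays low when a few
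bivariate terms are added. The main task is then to find the set $\calS_1$ of variables that act alone and the set
$\calS_2$ of pairs that interact.

Tyagi, Kyrillidis, G\"artner and Krause \cite{TKGK16} solved this task with three rounds of $\ell_1$ minimization. The
first estimates gradients of $f$ from central differences. The second estimates Hessian rows from differences of these
gradients, and yields $\calS_2$. The third estimates gradients in the remaining variables, and yields $\calS_1$. Their
proof treats each round as a noisy problem. It bounds three Taylor remainders, carries the error of the first round
through the second, and appeals three times to a stability theorem \cite{Woj12,FSV12} that rests on the geometry of
random polytopes.

We start from a different description of the measurements. For fixed $x$ and $h$, the restriction of
$\sigma\mapsto f(x+h\sigma)$ to $\{\pm1\}^d$ is a polynomial of degree at most two. Its odd part is therefore linear:
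\begin{equation}\label{eq:intro}
\frac{f(x+h\sigma)-f(x-h\sigma)}{2h}=\ip{\sigma}{g(x)}\qquad\text{for all }\sigma\in\{\pm1\}^d,
\end{equation}
where $g_q$ is a local average of $\partial_qf$. The algorithm computes $g$ without error. Averaging preserves both
sparsity and derivative bounds, so we can work with $g$ in place of $\nabla f$.

\paragraph{Contributions.}
\begin{enumerate}
\item[$(i)$] We use \eqref{eq:intro} to prove \cite[Theorem 1]{TKGK16}. The error analysis for $\calS_2$ becomes a
single first order Taylor expansion, and stability of $\ell_1$ minimization is needed in one round only.
\item[$(ii)$] We prove the sparse recovery statement that we use, with no appeal to results on random polytopes or
empirical processes. Its probabilistic inputs are the Hanson--Wright and Paley--Zygmund inequalities.
\item[$(iii)$] The resulting error bounds do not involve $k$. Under Gaussian noise, this lowers the query bound for the
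same algorithm from $O(\rho_m^5k^2(\log d)^4)$ to $O(\rho_m^3k(\log d)^4)$.
\end{enumerate}

\paragraph{Notation.} We write $[d]=\{1,\dots,d\}$ and $\partial_q=\partial/\partial x_q$. Logarithms are natural. The
vector $(x)_T$ agrees with $x$ on $T$ and vanishes elsewhere. A vector is $s$-sparse if it has at most $s$ nonzero
entries. A \emph{sign matrix} has independent entries, uniform on $\{\pm1\}$. By $\Delta_A(y)$ we mean any minimizer of
$\norm{z}_1$ subject to $Az=y$. An event holds with high probability (w.h.p.) if it fails with probability $O(d^{-c})$
for an absolute constant $c>0$.

\section{Problem statement}\label{sec:problem}
We use the setting of \cite{TKGK16}. Let $\calS_2\subset\binom{[d]}{2}$, let $\Svar$ be the set of variables appearing
in it, and let $\rho(q)$ count the pairs that contain $q$. For some $\calS_1\subset[d]\setminus\Svar$,
\begin{equation}\label{eq:model}
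f(x)=c+\sum_{p\in\calS_1}\phi_p(x_p)+\sum_{(l,l')\in\calS_2}\phi_{(l,l')}(x_l,x_{l'})
+\sum_{q:\,\rho(q)>1}\phi_q(x_q).
\end{equation}
The centering conditions that make this representation unique will not be needed. We are given bounds
$k\ge|\calS_1\cup\Svar|$ and $\rho_m\ge\max_q\rho(q)$. We read the sparsity assumption $k\ll d$ as
$1\le\rho_m\le k\le d/2$. The constants $r,B_3,D_1,D_2,\lambda_1,\lambda_2$ below are positive.

\begin{assumption}\label{as:domain}
Queries are allowed in $[-1-r,1+r]^d$.
\end{assumption}
\begin{assumption}\label{as:smooth}
On this domain each component in \eqref{eq:model} is $C^3$, with all third order partial derivatives at most $B_3$ in
absolute value.
\end{assumption}
\begin{assumption}\label{as:one}
If $p\in\calS_1$, then $|\phi_p'|>D_1$ on a subinterval of $[-1,1]$ of length at least $\lambda_1$.
\end{assumption}
\begin{assumption}\label{as:two}
If $(l,l')\in\calS_2$, then $|\partial_l\partial_{l'}\phi_{(l,l')}|>D_2$ on a product of two subintervals of $[-1,1]$,
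each of length at least $\lambda_2$.
\end{assumption}

The goal is to determine $\calS_1$ and $\calS_2$ from point queries.

\section{The sampling scheme and algorithm}\label{sec:algo}
This section restates \cite[Algorithm 1]{TKGK16}. Let $A,A',A''$ be independent sign matrices with $d$ columns and with
$m_v,m_{v'},m_{v''}$ rows. Their rows are denoted by $\sigma_j,\sigma_j',\sigma_j''$. In \cite{TKGK16} each matrix is
divided by the square root of its number of rows, and the step sizes are $\mu,\mu_1,\mu'>0$. We move this normalization
into the steps by setting
$$h=\mu/\sqrt{m_v},\qquad t=\mu_1/\sqrt{m_{v'}},\qquad h'=\mu'/\sqrt{m_{v''}}.$$
This changes neither the queries nor the minimizers. Throughout, $h+t\le r$ and $h'\le r$, so that the queries respect
Assumption \ref{as:domain}. Let $\Gamma_m=\{i/m: i\in\mathbb{Z},\ |i|\le m\}$.

\subsection{Estimating $\calS_2$}
Let $\calH$ be a family of $O(\log d)$ maps $\pi:[d]\to\{1,2\}$ such that any two indices are separated by some $\pi$.
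Binary digits give such a family, as does, w.h.p., the random construction used in \cite{TKGK16}. The base points are
$$\chi=\{(c_{\pi(1)},\dots,c_{\pi(d)}):\ \pi\in\calH,\ c_1,c_2\in\Gamma_{m_x}\}.$$
Their projection to any two coordinates is the full grid $\Gamma_{m_x}^2$. For each $x\in\chi$, the algorithm computes
\begin{align}
\widehat g(u)&=\Delta_A\Big(\Big(\frac{f(u+h\sigma_j)-f(u-h\sigma_j)}{2h}\Big)_{j\le m_v}\Big),
&&u\in\{x,\ x+t\sigma'_1,\dots,x+t\sigma'_{m_{v'}}\},\label{eq:step1}\\
\widehat H_q(x)&=\Delta_{A'}\Big(\Big(\frac{\widehat g_q(x+t\sigma'_j)-\widehat g_q(x)}{t}\Big)_{j\le m_{v'}}\Big),
&&q\in[d].\label{eq:step2}
\end{align}
A pair $q<l$ is placed in $\widehat\calS_2$ if $|\widehat H_{q,l}(x)|>\tau'$ for some $x\in\chi$.

\subsection{Estimating $\calS_1$}
Let $\calP$ consist of the variables that appear in no pair of $\widehat\calS_2$, and let $k'=k-(d-|\calP|)$. Regard
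$f_\calP(x)=f((x)_\calP)$ as a function of the variables in $\calP$, and let $A''_\calP$ be the corresponding column
submatrix. For each $x$ in $\chi_{\mathrm{diag}}=\{(c,\dots,c):c\in\Gamma_{m_x'}\}$, the algorithm computes
\begin{equation}\label{eq:step3}
\widehat g^{\calP}(x)=\Delta_{A''_\calP}\Big(\Big(\frac{f_\calP(x+h'\sigma''_j)-f_\calP(x-h'\sigma''_j)}{2h'}\Big)_{j\le m_{v''}}\Big).
\end{equation}
An index $p\in\calP$ is placed in $\widehat\calS_1$ if $|\widehat g^{\calP}_p(x)|>\tau''$ for some
$x\in\chi_{\mathrm{diag}}$. If $\widehat\calS_2=\calS_2$ and $k'=0$, then $\calS_1$ is empty and this phase has nothing
to do. We therefore assume $k'\ge1$ when discussing it.

\section{Theoretical guarantees for the noiseless case}\label{sec:noiseless}
The following is the main theorem of \cite{TKGK16}. The proofs are in the appendix.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1',c_2',c_3',C_1,C_2,C_3>0$ with the following property. Suppose that
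$$m_x\ge\lambda_2^{-1},\qquad m_v>c_1'k\log(d/k),\qquad c_2'\rho_m\log(d/\rho_m)<m_{v'}\le d/2,$$
and put
$$a=\frac{(4\rho_m+1)B_3}{2\sqrt{m_{v'}}},\qquad b=\frac{C_1\sqrt{m_{v'}}\,(4\rho_m+1)kB_3}{3m_v},\qquad
a'=\frac{D_2}{4aC_2}.$$
If $\mu^2<a'^2a/b$ and $|\mu_1-a'|<\sqrt{a'^2-b\mu^2/a}$, then the threshold $\tau'=C_2(a\mu_1+b\mu^2/\mu_1)$ gives
$\widehat\calS_2=\calS_2$ w.h.p. Given $\widehat\calS_2=\calS_2$, suppose further that
$$m_x'\ge\lambda_1^{-1},\qquad m_{v''}>c_3'k'\log(|\calP|/k'),\qquad \mu'^2<\frac{3m_{v''}D_1}{C_3k'B_3}.$$
Then the threshold $\tau''=C_3k'\mu'^2B_3/(6m_{v''})$ gives $\widehat\calS_1=\calS_1$ w.h.p.
\end{theorem}

\begin{remark}
The condition $m_{v'}\le d/2$ is not displayed in the statement in \cite{TKGK16}. The proof there imposes the stronger
condition $m_{v'}<d/(\log 6)^2$, along with similar upper bounds on $m_v$ and $m_{v''}$ that we do not need. Some upper
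bound on $m_{v'}$ is necessary. For $f=x_1^3+x_2x_3$, $x=0$ and $q=1$, the data in \eqref{eq:step2} are
$3t(1,\dots,1)$, and w.h.p.\ this program is infeasible once $m_{v'}\ge2d$.
\end{remark}

\paragraph{Query complexity.} The two phases make at most $2m_v(m_{v'}+1)|\chi|$ and $2m_{v''}|\chi_{\mathrm{diag}}|$
queries. With the smallest admissible parameters, the total is
$O(\lambda_2^{-2}k\rho_m(\log d)^3+\lambda_1^{-1}k\log d)$. If only this bound is wanted, a small change in
\eqref{eq:step2} makes all three rounds exact; see Remark \ref{rem:symmetric}.

\section{Impact of noise}\label{sec:noise}
\paragraph{Arbitrary bounded noise.} Suppose that each query is answered with an error of at most $\varepsilon$. Below,
$C$ is the absolute constant of Lemma \ref{lem:l1}.

\begin{theorem}\label{thm:noise}
Let $m_x,m_x',m_v,m_{v'},m_{v''}$ be as in Theorem \ref{thm:main}, with $m_v\le d/2$ and $m_{v''}\le|\calP|/2$. If
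$$\frac{C(4\rho_m+1)B_3t}{2}+2B_3h+\frac{2C^2\varepsilon}{ht}\le\tau'<\frac{D_2}{2},$$
then $\widehat\calS_2=\calS_2$ w.h.p. Given this, if $B_3h'^2/6+C\varepsilon/h'\le\tau''<D_1/2$, then
$\widehat\calS_1=\calS_1$ w.h.p.
\end{theorem}

This includes the parameter choices of \cite[Theorem 2]{TKGK16}. For fixed $r,B_3,D_1,D_2$, it also lets us take $h$
and $h'$ to be small constants and $t$ a small multiple of $1/\rho_m$. Noise of order $\rho_m^{-1}$ is then tolerated,
whereas \cite{TKGK16} requires order $\rho_m^{-2}k^{-1/2}$.

\paragraph{Stochastic noise.} For independent $\mathcal N(0,\nu^2)$ errors, we follow \cite{TKGK16} and average $N$
repetitions of each query. An averaged error exceeds $\varepsilon$ in absolute value with probability at most
$2\exp(-N\varepsilon^2/(2\nu^2))$. With $\nu,\lambda_1,\lambda_2$ also fixed, a union bound shows that
$N=O(\rho_m^2\log d)$ suffices for Theorem \ref{thm:noise}. The total is $O(\rho_m^3k(\log d)^4)$ queries.

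\section{Related work}\label{sec:related}
\paragraph{Learning SPAMs with interactions.} The algorithm, Theorem \ref{thm:main} and the thresholding argument are
from \cite{TKGK16}. The expanded version \cite{TKGK18} adds a second algorithm, also based on Taylor expansion, which
needs $O(k\rho_m(\log d)^2)$ noiseless queries.

The closest precedent for our approach is the work of Tyagi and Vyb\'iral \cite{TV19}, who replaced numerical
differentiation by exact identities. Their queries give linear measurements for univariate terms, and bilinear
measurements of a vector indexed by pairs for bivariate terms. When $f$ has no interactions, \eqref{eq:intro} is
essentially their identity (3.3). Their results cover H\"older functions and higher order interactions, with better
query bounds than those above. They concern a different algorithm and do not imply Theorem \ref{thm:main}. What we add
is that a two point difference stays exactly linear when interactions are present. This applies to the original
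algorithm and requires no theory of bilinear measurements.

\paragraph{Stability of $\ell_1$ minimization.} Lemma \ref{lem:l1} below is a known result. Apart from the admissible
ratio of rows to columns, it follows from the theorem of \cite{Woj12,FSV12} used in \cite{TKGK16}. Its noiseless part
is proved here by the standard arguments of \cite{BDDW08,CRT06}. Deducing stability from restricted isometry and a
quotient property is due to Wojtaszczyk \cite{Woj10}; see also \cite{DPW09}.

\paragraph{Random polytopes.} The quotient property of sign matrices comes from \cite{GH02,LPRT05}. The simplest proof
we know is Mendelson's \cite{Men20}, extended in \cite{GKKMR}. It establishes a stronger inclusion using an
interpolation norm, a net, symmetrization, contraction and Talagrand's inequality for empirical processes. We need only
an inscribed cube. For this, Montgomery-Smith's block argument \cite{MS90}, also used in \cite{Men20}, works with equal
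blocks, and a union bound over vertices gives uniformity. That union bound is the polar form of a classical count over
facets; see \cite{DFM92,AG08}. When the numbers of rows and columns are comparable, we use the familiar device of
projecting away the other rows, as in \cite{RV09}.

\section{Concluding remarks}
For the model \eqref{eq:model}, the Taylor remainder of a central difference along a sign vector is itself a linear
measurement of a sparse vector. It can be absorbed into the signal, which shortens the proof and removes $k$ from the
error bounds. This is specific to pairwise interactions, since a trivariate term can contribute a cubic monomial to the
odd part of $f(x+h\sigma)$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We use two lemmas. The first is the identity \eqref{eq:intro}. Let $\xi^q$ be a random vector with independent
coordinates, the $q$th uniform on $[-1,1]$ and the others uniform on $\{\pm1\}$. Define the \emph{averaged gradient}
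$\nabla_hF$ by
$$(\nabla_hF)_q(x)=\E\,(\partial_qF)(x+h\xi^q).$$

\begin{lemma}\label{lem:cube}
Let $F$ be a sum of $C^1$ functions on $x+[-h,h]^d$, each depending on at most two coordinates. Then
$F(x+h\sigma)-F(x-h\sigma)=2h\ip{\sigma}{\nabla_hF(x)}$ for every $\sigma\in\{\pm1\}^d$.
\end{lemma}
\begin{proof}
Any function of two signs $\sigma_l,\sigma_{l'}$ is a linear combination of $1$, $\sigma_l$, $\sigma_{l'}$ and
$\sigma_l\sigma_{l'}$. Hence $F(x+h\sigma)$ is a multilinear polynomial in $\sigma$ of degree at most two, and the left
side is twice its linear part. The coefficient of $\sigma_q$ in this polynomial is $\E[\sigma_qF(x+h\sigma)]$, with
$\sigma$ uniform. By the fundamental theorem of calculus in the $q$th variable, it equals $h(\nabla_hF)_q(x)$.
\end{proof}

The second lemma is proved in Section \ref{app:l1}.

\begin{lemma}\label{lem:l1}
There are absolute constants $C\ge1$ and $\gamma>0$ such that the following holds. Let $\kappa\in[n]$, and let $A$ be
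an $m\times n$ sign matrix with $m\ge C\kappa\log(en/\kappa)$. With probability at least $1-Ce^{-\gamma m}$, for all
$\kappa$-sparse $x\in\R^n$:
\begin{enumerate}
\item[(i)] $\Delta_A(Ax)=x$;
\item[(ii)] if $m\le n/2$, then for every $\eta\in\R^m$, $\Delta_A(Ax+\eta)$ exists and
$\norm{\Delta_A(Ax+\eta)-x}_2\le C\norm{\eta}_\infty$.
\end{enumerate}
\end{lemma}

\paragraph{Constants and thresholds.} Take $c_1'=c_2'=c_3'=5C$, $C_1=C_3=C$ and $C_2=C+1$. For integers
$1\le j\le n/2$,
$$(j+1)\log\frac{en}{j+1}\le5j\log\frac nj\qquad\text{and}\qquad j\log\frac nj\ge\log n.$$
So w.h.p.\ the conclusions of Lemma \ref{lem:l1} hold for $A$, $A'$ and $A''_\calP$, with sparsities $k$, $\rho_m+1$
and $k'$ respectively. For the last matrix we use the fixed set $\calP=[d]\setminus\Svar$, which has at least
$\max(d/2,2k')$ elements. The rest of the proof is deterministic.

The condition on $\mu_1$ rearranges to $a\mu_1+b\mu^2/\mu_1<2aa'$, which says $\tau'<D_2/2$. The condition on $\mu'$
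says $\tau''<D_1/2$. We claim that it suffices to prove
\begin{align}
|\widehat H_{q,l}(x)-\partial_l\partial_qf(x)|&\le\tau' &&(x\in\chi,\ q\ne l),\label{eq:goal2}\\
|\widehat g^{\calP}_p(x)-\partial_pf_\calP(x)|&\le\tau'' &&(x\in\chi_{\mathrm{diag}},\ p\in\calP).\label{eq:goal1}
\end{align}
For a pair outside $\calS_2$, the mixed derivative vanishes and the pair is never selected. For a pair in $\calS_2$,
the grid $\Gamma_{m_x}^2$ meets the closure of the rectangle in Assumption \ref{as:two}. At the corresponding point of
$\chi$, the estimate is at least $D_2-\tau'>\tau'$ in absolute value. Assumption \ref{as:one} handles $\calS_1$ in the
same way.

\paragraph{Estimating $\calS_2$.} The vector $g=\nabla_hf$ is $k$-sparse at every point. By Lemmas \ref{lem:cube} and
\ref{lem:l1}(i), the program \eqref{eq:step1} returns $\widehat g=g$.

Fix $q$. The function $\partial_qf$ is a sum of at most one univariate and $\rho_m$ bivariate functions, with second
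partial derivatives bounded by $B_3$. It depends only on $x_q$ and the at most $\rho_m$ variables paired with it, and
its second derivative along any sign vector is at most $(4\rho_m+1)B_3$ in absolute value. Both properties pass to
$g_q$, which is an average of translates of $\partial_qf$. Thus $\nabla g_q(x)$ is $(\rho_m+1)$-sparse, and Taylor's
theorem gives
\begin{equation}\label{eq:taylor}
\Big|\frac{g_q(x+t\sigma_j')-g_q(x)}{t}-\ip{\sigma_j'}{\nabla g_q(x)}\Big|\le\frac{(4\rho_m+1)B_3t}{2}=a\mu_1.
\end{equation}
By Lemma \ref{lem:l1}(ii), $\norm{\widehat H_q(x)-\nabla g_q(x)}_2\le Ca\mu_1$.

For $l\ne q$, the function $\partial_l\partial_qf$ is zero or the mixed derivative of one bivariate component. So
$\partial_lg_q(x)=\E\,(\partial_l\partial_qf)(x+h\xi^q)$ differs from $\partial_l\partial_qf(x)$ by at most
\begin{equation}\label{eq:bias}
2B_3h\le B_3t+B_3h^2/t\le a\mu_1+b\mu^2/\mu_1.
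\end{equation}
Here we used $b\mu^2/\mu_1=C_1(4\rho_m+1)kB_3h^2/(3t)$. The two errors add up to at most $\tau'$, which proves
\eqref{eq:goal2}.

\paragraph{Estimating $\calS_1$.} Once $\widehat\calS_2=\calS_2$, the function $f_\calP$ equals
$\sum_{p\in\calS_1}\phi_p$ up to a constant, and $|\calS_1|\le k'$. By Lemmas \ref{lem:cube} and \ref{lem:l1}(i), the
program \eqref{eq:step3} returns $\nabla_{h'}f_\calP(x)$. Its $p$th entry is zero for $p\notin\calS_1$. Otherwise it is
$(\phi_p(x_p+h')-\phi_p(x_p-h'))/(2h')$, which is within $B_3h'^2/6\le\tau''$ of $\phi_p'(x_p)$. This proves
\eqref{eq:goal1} and the theorem. \qed

\begin{remark}\label{rem:symmetric}
Suppose that \eqref{eq:step2} uses $(\widehat g_q(x+t\sigma_j')-\widehat g_q(x-t\sigma_j'))/(2t)$ instead, which at
most doubles the number of queries. Lemma \ref{lem:cube} applies to $F=g_q$ as well, so this program returns exactly
$\nabla_tg_q(x)$. Its $l$th entry is an average of $\partial_l\partial_qf$ over points within $\ell_\infty$ distance
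$h+t$ of $x$. The threshold $\tau'=0$ then recovers $\calS_2$ whenever $2B_3(h+t)<D_2$. For this variant, only part (i)
of Lemma \ref{lem:l1} is needed.
\end{remark}

\subsection{Proof of Lemma \ref{lem:l1}}\label{app:l1}
All implied constants in this proof are absolute. We use two textbook inequalities.
\begin{itemize}
\item \emph{Hanson--Wright} (a special case of \cite[Theorem 1.1]{RV13}). There is an absolute $\gamma\in(0,1]$ with
the following property. If $X$ has independent coordinates of mean $0$ and variance $1$, with
$\E e^{\lambda X_i}\le e^{\lambda^2/2}$ for all real $\lambda$, and $P$ is an orthogonal projection of rank $R$, then
$\Prob(|\norm{PX}_2^2-R|>R/4)\le2e^{-2\gamma R}$.
\item \emph{Paley--Zygmund.} If $Z\ge0$ and $0<\E Z^2<\infty$, then
$\Prob(Z\ge\frac14\E Z)\ge\frac9{16}(\E Z)^2/\E Z^2$.
\end{itemize}

Let $s$ be the largest integer in $[n]$ with $4s\log(en/s)\le\gamma m$. For $C\ge576/\gamma$, it exists and
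$s\ge\min(n,144\kappa)$. Also $9^s\binom ns\le e^{\gamma m}$.

Let $M$ be a sign matrix with at most $s$ columns, and let $P$ be a fixed orthogonal projection of rank $R\ge m$. Apply
Hanson--Wright to $X=Mu$ for each $u$ in a $\frac14$-net of the unit sphere with at most $9^s$ points. The norm of the
symmetric matrix $M^TPM-RI$ is at most twice the largest absolute value of its quadratic form on the net. Hence, except
with probability $2\cdot9^se^{-2\gamma m}$,
\begin{equation}\label{eq:embed}
\tfrac12R\norm{u}_2^2\le\norm{PMu}_2^2\le\tfrac32R\norm{u}_2^2\qquad\text{for all }u.
\end{equation}

\paragraph{Exact recovery.} Except with probability $2e^{-\gamma m}$, \eqref{eq:embed} holds with $P=I$ for every
submatrix formed by $s$ columns of $A$. If $s=n$, then $A$ is injective and (ii) is vacuous. So assume
$144\kappa\le s<n$.

Given $u\in\R^n$, write $u=u^0+u^1+\cdots$, where $u^0$ keeps the $s$ entries of largest modulus, $u^1$ the next $s$,
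and so on. Then $\norm{u^{i+1}}_2\le\norm{u^i}_1/\sqrt s$, so $\sum_{i\ge1}\norm{u^i}_2\le\norm{u}_1/\sqrt s$. By
\eqref{eq:embed}, $\norm{u^0}_2\le\sqrt{2/m}\,\norm{Au}_2+\sqrt3\sum_{i\ge1}\norm{u^i}_2$. Therefore
$$\norm{u}_2\le2\norm{Au}_\infty+3\norm{u}_1/\sqrt s.$$
Now let $x$ be $\kappa$-sparse with support $T$, let $\norm{z}_1\le\norm{x}_1+\delta$, and put $u=z-x$. The triangle
inequality gives $\norm{u}_1\le2\norm{(u)_T}_1+\delta\le2\sqrt\kappa\norm{u}_2+\delta$. Since
$6\sqrt{\kappa/s}\le\frac12$, we get
\begin{equation}\label{eq:cone}
\norm{z-x}_2\le4\norm{A(z-x)}_\infty+6\delta/\sqrt s.
\end{equation}
Taking $z=\Delta_A(Ax)$ and $\delta=0$ proves (i).

\paragraph{Stability.} Let $\theta=n/m\ge2$. It suffices to show that, for some $K=O(\sqrt s)$,
\begin{equation}\label{eq:quot}
\norm{w}_1\le K\norm{A^Tw}_\infty\qquad\text{for all }w\in\R^m.
\end{equation}
Indeed, the two sides are the support functions of $[-1,1]^m$ and $\{Av:\norm{v}_1\le K\}$, so the second set contains
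the first. Every $\eta$ then equals $Av$ for some $v$ with $\norm{v}_1\le K\norm{\eta}_\infty$. As $x+v$ is feasible,
\eqref{eq:cone} applies to $z=\Delta_A(Ax+\eta)$ with $\delta=K\norm{\eta}_\infty$, and gives (ii).

Put $L=\lfloor\frac16\log\theta\rfloor$. By maximality of $s$, the ratio $\alpha=m/(s+1)$ satisfies
$\gamma\alpha<4\log(e\theta\alpha)$. Hence $\alpha=O(\log(e\theta))$, that is, $m=O(s(L+1))$.

\paragraph{Proof of \eqref{eq:quot} when $L\ge1$.} Let $K=3\sqrt{\lceil m/L\rceil}=O(\sqrt s)$. Fix $w$ with
$\norm{w}_1\ge K$, and split it into $L$ disjointly supported pieces $w^i$, each with at most $\lceil m/L\rceil$
nonzero entries. For a uniform sign vector $\sigma$, we have $\E\ip{\sigma}{w^i}^4\le3\norm{w^i}_2^4$. By
Paley--Zygmund and symmetry, $\ip{\sigma}{w^i}\ge\frac12\norm{w^i}_2$ with probability at least $3/32>e^{-3}$. These
$L$ events are independent, and $\sum_i\norm{w^i}_2\ge\norm{w}_1/\sqrt{\lceil m/L\rceil}\ge3$. Thus
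\begin{equation}\label{eq:tail}
\Prob(\ip{\sigma}{w}>1)\ge e^{-3L}\ge\theta^{-1/2}.
\end{equation}

Consider the polytope $Q=\{w\in[-K,K]^m:\norm{A^Tw}_\infty\le1\}$. If \eqref{eq:quot} fails, then after rescaling $Q$
contains a point with $\norm{w}_1=K$. By convexity it has a vertex with $\norm{w}_1\ge K$. Each vertex is the unique
solution of $m$ of the $2n+2m\le4n$ defining inequalities, taken as equations.

Fix a choice of $m$ inequalities, and condition on the at most $m$ columns of $A$ that they involve. Suppose that they
determine a point $w$ with $\norm{w}_1\ge K$. By \eqref{eq:tail}, each remaining column independently excludes $w$ from
$Q$ with probability at least $\theta^{-1/2}$. So \eqref{eq:quot} fails with probability at most
$$\binom{4n}{m}\big(1-\theta^{-1/2}\big)^{n-m}
\le\exp\Big(m\Big[\log(4e\theta)-\frac{\theta-1}{\sqrt\theta}\Big]\Big)\le e^{-m},$$
where the last step uses $\theta\ge e^6$.

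\paragraph{Proof of \eqref{eq:quot} when $L=0$.} Split the rows of $A$ into $J=\lceil m/s\rceil=O(1)$ blocks $A_i$ of
at most $s$ rows, and split $w$ accordingly into pieces $w^i$. Let $P_i$ project onto the orthogonal complement of the
rows outside $A_i$. It is independent of $A_i$ and has rank at least $n-m\ge n/2\ge m$. Apply \eqref{eq:embed} to
$M=A_i^T$ and $P=P_i$. Except with probability $2Je^{-\gamma m}$, for all $i$ and $w$,
$$\tfrac n4\norm{w^i}_2^2\le\norm{P_iA_i^Tw^i}_2^2=\norm{P_iA^Tw}_2^2\le n\norm{A^Tw}_\infty^2.$$
Since $\norm{w}_1\le\sqrt s\sum_i\norm{w^i}_2$, this gives \eqref{eq:quot} with $K=2J\sqrt s$.

In both cases the total failure probability is $O(e^{-\gamma m})$, so the lemma holds for $C$ large enough. \qed

\subsection{Proof of Theorem \ref{thm:noise}}
Work on the event used in Section \ref{app:main}. The data in \eqref{eq:step1} now differ from $Ag(u)$ by at most
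$\varepsilon/h$ in each entry. By Lemma \ref{lem:l1}(ii), $\norm{\widehat g(u)-g(u)}_\infty\le C\varepsilon/h$.
Replacing $g_q$ by $\widehat g_q$ in the difference quotient of \eqref{eq:taylor} adds at most $2C\varepsilon/(ht)$ to
that bound. The left side of \eqref{eq:goal2} is therefore at most $Ca\mu_1+2C^2\varepsilon/(ht)+2B_3h\le\tau'$.
Likewise, the left side of \eqref{eq:goal1} is at most $B_3h'^2/6+C\varepsilon/h'\le\tau''$. The thresholding argument
is unchanged. \qed

\medskip
In our notation, the thresholds of \cite[Theorem 2]{TKGK16} are
$$\tau'=C_2\Big(a\mu_1+\frac{b\mu^2}{\mu_1}+\frac{2C_1\varepsilon}{ht}\Big),\qquad
\tau''=C_3\Big(\frac{k'B_3h'^2}{6}+\frac{\varepsilon}{h'}\Big).$$
By \eqref{eq:bias} and our choice of constants, they meet the lower bounds in Theorem \ref{thm:noise}. The step size
intervals of that theorem are obtained by solving $\tau'<D_2/2$ and $\tau''<D_1/2$, so the upper bounds hold as well.

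\end{document}
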